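\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A topological term in the critical spectral statistics of a spin quantum Hall network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the spectral statistics of a critical two-dimensional system detect the topology of the sample. The system is a structurally disordered SU(2) network at the spin quantum Hall transition, built on the triangular lattice. The samples are smooth compact surfaces conformal to all or part of an equilateral triangulation, with the metric entering through the link velocities. For a smooth window $f(E/s)$ centred at zero energy, the mean number of levels has a scaling limit. Up to $O(s^{-4/7})$, this limit is the sum of an area term $\propto s^{8/7}$, a boundary term $\propto s^{4/7}$ and the constant $-5\sqrt3\,\chi f(0)/(42\pi)$, where $\chi$ is the Euler characteristic. For closed samples and a Lorentzian window, the number variance is, with the same accuracy, a positive multiple of the mean plus a multiple of $\chi$. These last two coefficients do not depend on the sample, but we do not evaluate them.
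\end{abstract}
\maketitle

The levels of a large disordered conductor repel like those of a random matrix, while the levels of a large insulator are uncorrelated. At an Anderson transition neither description applies. The statistics are then expected to be independent of the size of the sample, with a number variance that grows linearly with the mean number of levels \cite{Shk,CKL}. Numerically, they still depend on the boundary conditions \cite{BMP}. One would like to know which features of the sample they remember.

Kravtsov and Yudson \cite{KY} approached this question through the weakly disordered two-dimensional metal, which imitates a critical system below its localization length. There the Altshuler--Shklovskii formula \cite{AS}, since proved for band matrices on tori \cite{EK}, reduces level correlations to the trace of the heat kernel. The constant term $\chi/6$ of this trace \cite{Kac} gives a correlation tail proportional to the Euler characteristic $\chi$. The argument needs a large conductance. At a true two-dimensional transition the conductance is of order one, the diffusion equation is lost, and it is not clear that anything topological remains.

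The spin quantum Hall transition \cite{KHAC} offers a way to find out. Its levels come in pairs $\pm E$, and the critical energy is $E=0$. The repulsion between a level and its mirror image makes the mean density near zero a nontrivial critical statistic. Gruzberg, Ludwig and Read expressed this density through percolation hulls and obtained the law $|E|^{1/7}$ in the infinite plane \cite{GLR}. The mapping was extended to other graphs and to certain products of two Green functions \cite{BCC,MEM}, and has been used to find exponents on random planar networks \cite{MGB}. Conformal field theory predicts geometric corrections to the numbers of percolation clusters and hulls \cite{CP,CKZ}. We know of no earlier derivation of a topological term in the spectrum at this transition.

Here we prove that such a term exists and compute it, for a version of the network whose classical counterpart is site percolation on the triangular lattice. In place of the metallic number $1/6$ we find $5\sqrt3/(21\pi)\approx0.131$. For closed samples we also treat a two-level statistic, the number variance in a Lorentzian window.

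Glue finitely many unit equilateral triangles into a closed oriented surface. Its metric $g_0$ is flat except at finitely many cone points. A {\it sample} $S$ is this surface, or a connected compact part of it whose boundary is smooth and avoids the cone points. It carries a metric $g=e^{2\sigma}g_0$ that is smooth and nondegenerate in conformal coordinates, including at the cone points. Examples are smooth bounded planar domains with any number of holes and $\sigma=0$, the sphere with any smooth metric, and closed surfaces of every genus. Let ${\cal A}$ and ${\cal L}$ be the area and the perimeter of $(S,g)$, and put $\alpha=7/4$.

Subdivide the triangles to mesh $\delta$. The dual cells are hexagons, except at the cone points. The cells bordering $S$ from outside are black or white, with one colour for each boundary component. Fix a maximal set $Q$ of pairwise non-adjacent hexagons in $S$, and colour the other cells of $S$ by independent fair coins. Call a cell of $Q$ a {\it saddle} if its six neighbours form four runs of alternating colour, of lengths $2,2,1,1$ in cyclic order. Colour the remaining cells of $Q$ by fair coins too.

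The particle moves along the walls between black and white cells, with black on its left. It passes an edge in time $\tau_\delta e^{\alpha\sigma}$. Here $\sigma$ is taken at the centre of the adjacent cell of $Q$ if there is one, and at the midpoint of the edge otherwise. The unit of time is
\[
\tau_\delta=c_0\,\delta^2/\pi_2(1)=\delta^{7/4+o(1)},
\]
where $\pi_2(r)$ is the probability that critical percolation has a black and a white arm from a given edge to distance $r$. The constant $c_0$ is fixed in (F3) below.

Each saddle is a node with two incoming and two outgoing walls. It mixes their amplitudes by a rotation through the angle $\theta=\pi/4$. The wall between the two long runs is prolonged into the node by $3/2$ edges of the saddle, and the other three walls by $1/2$. A link is a wall between nodes or a closed wall. Each link carries a two-component amplitude and multiplies it by an independent Haar-distributed SU(2) matrix. The Hamiltonian is $H=-i\,d/dt$, with $t$ the passage time along the links and with these unitary matching conditions.

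Let $E_j$ be the levels of $H$. We count them by
\begin{equation}
N_f(s)=\sum_j f(E_j/s),\qquad f(x)=\int_0^\infty h(t)\cos xt\,dt,
\label{Nf}
\end{equation}
where $h$ is smooth on $[0,\infty)$ and decreases rapidly with all its derivatives. The Lorentzian $f(x)=1/(1+x^2)$ corresponds to $h(t)=e^{-t}$. Brackets $\langle\cdots\rangle$ denote the average over disorder.

\medskip\noindent{\bf Theorem 1.} {\it There are constants $a_*>0$ and $b_*$ with the following property. For every sample and every window (\ref{Nf}), the limit below exists for all $s>0$, and as $s\to\infty$}
\begin{equation}
\lim_{\delta\to0}\langle N_f(s)\rangle=\int f(E/s)\Big(a_*{\cal A}\,|E|^{1/7}+b_*{\cal L}\,|E|^{-3/7}\Big)dE-\frac{5\sqrt3}{42\pi}\,\chi\,f(0)+O(s^{-4/7}).
\label{T1}
\end{equation}

\noindent{\bf Theorem 2.} {\it There are constants $v>0$ and $w$ such that, for every sample without boundary and for the Lorentzian window, the limits below exist and}
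\begin{equation}
\lim_{\delta\to0}{\rm Var}\,N_f(s)=v\lim_{\delta\to0}\langle N_f(s)\rangle+w\chi+O(s^{-4/7}).
\label{T2}
\end{equation}

The constant term in Eq.~(\ref{T1}) is unchanged when the energy is rescaled. Hence no choice of energy units can make the critical statistics of two samples with different $\chi$ agree.

We begin with the relation to the classical problem. Colour the saddles by further fair coins. The colouring is then critical site percolation, and the walls close up into its {\it hulls} $\gamma$. Let $\ell_\gamma$ be the passage time around $\gamma$, which we call its length. The two colours of a saddle give the two ways of pairing incoming with outgoing links. Our prolongations add up to $2$ along a long run and to $1$ along a short run. So $\ell_\gamma$ is exactly the total passage time of the links that make up $\gamma$.

Let $U$ be the unitary matching matrix, $T$ the diagonal matrix of link passage times, and $Z(s)=\det(1-Ue^{-sT})$. The next identity is the mapping of Refs.~\cite{GLR,BCC}. We include a short proof that covers our irregular network.

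\medskip\noindent{\bf Lemma 1.} {\it Fix the colours of all cells other than saddles. For ${\rm Re}\,s,{\rm Re}\,s'>0$,
\begin{equation}
\Big\langle\frac{Z(s')}{Z(s)}\Big\rangle=\Big\langle\prod_\gamma\big(1+e^{-2s'\ell_\gamma}-e^{-(s+s')\ell_\gamma}\big)\Big\rangle,
\label{map}
\end{equation}
where the left side is averaged over link matrices and the right side over saddle colours.}

\smallskip\noindent{\it Proof.} Replace the matrix of one node by a general $R\in{\rm USp}(4)$. By the Schur complement, $Z(s)=Z_0(s)\det(1-RM(s))$. Here $Z_0$ does not depend on $R$, and the $4\times4$ scattering matrix $M$ of the rest of the network has norm below one. Therefore
\[
\frac{Z(s')}{Z(s)}=\frac{Z_0(s')}{Z_0(s)}\sum_{k,n\ge0}(-1)^k\,{\rm tr}\,\Lambda^k(RM(s'))\;{\rm tr}\,{\rm Sym}^n(RM(s)).
\]
The representation ${\rm Sym}^n{\mathbb C}^4$ is irreducible with highest weight $(n,0)$, and the weights of $\Lambda^k{\mathbb C}^4$ have entries $0,\pm1$. As a function of $R$, the ratio therefore contains only representations with highest weight $(n_1,n_2)$, $n_2\le1$.

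Its average over link matrices is invariant under ${\rm SU}(2)^2$ on both sides. It is thus a zonal function on ${\rm USp}(4)/{\rm SU}(2)^2$, the four-dimensional sphere. Harmonics of degree $j$ have highest weight $(j,j)$, so only $j=0,1$ occur. For a rotation through $\theta$ the average is consequently affine in $\cos2\theta$. Its value at $\pi/4$ is the mean of its values at $0$ and $\pi/2$, which are the two pairings.

Doing this at every node leaves disjoint rings with independent Haar holonomies $G$. Orthogonality of characters gives $\langle\det(1-xG)/\det(1-yG)\rangle=1+x^2-xy$ for each ring. \hfill$\square$

\medskip
The entire function $Z(s)\exp(s\sum\ell_\gamma)$ is even and of exponential type, with zeros $iE_j$. Hence $\sum_j s/(s^2+E_j^2)=\sum\ell_\gamma+Z'(s)/Z(s)$. Note that $\sum\ell_\gamma$ does not depend on the saddle colours. One derivative of Eq.~(\ref{map}) at $s'=s$, followed by Stieltjes inversion, gives the mean density $\pi^{-1}\langle\sum\ell_\gamma(1-\cos2E\ell_\gamma)\rangle$. Thus
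\begin{equation}
\langle N_f(s)\rangle=\Big\langle\sum_\gamma F_1(s\ell_\gamma)\Big\rangle,\qquad F_1(u)=u\,[h(0)-h(2u)].
\label{mean}
\end{equation}
For the Lorentzian window, the mixed second derivative gives
\begin{equation}
{\rm Var}\,N_f(s)={\rm Var}\sum_\gamma F_1(s\ell_\gamma)+\Big\langle\sum_\gamma F_2(s\ell_\gamma)\Big\rangle,\qquad F_2(u)=u^2(e^{-2u}-e^{-4u}).
\label{var}
\end{equation}
In the time domain, $-2\langle{\rm Tr}\,e^{-iHt}\rangle$ is the mean number of hulls per unit of $\ln\ell$ at $\ell=t/2$. This quantity plays the role of the return probability in Ref.~\cite{KY}.

To pass to the limit $\delta\to0$ we use the following facts about critical percolation on the planar triangular lattice.

(F1) \cite{arms} Uniformly in $\delta$, a monochromatic arm between radii $r<R$ has probability at most $C(r/R)^c$, and the number of hull arcs crossing a fixed annulus has all moments. Three arms at a smooth boundary have exponent $2$, and four alternating arms in the bulk have exponent $5/4$. Also $\pi_2(r)\le C_\epsilon\pi_2(1)r^{-1/4-\epsilon}$ for $\delta\le r\le1$.

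(F2) In a Jordan domain, the set $\omega$ of crossed quadrilaterals, the hulls, and the chordal interfaces between given boundary points converge jointly to a conformally invariant limit \cite{CN,GPS}. The interfaces become SLE$_6$ curves and the hulls become the loop ensemble CLE$_6$. Given an interface, its complementary components contain independent copies of CLE$_6$. The limiting interfaces are measurable functions of $\omega$ \cite{HS}. If the domain is cut along finitely many smooth arcs, $\omega$ is a measurable function of its independent restrictions to the pieces \cite{SS}.

(F3) \cite{HLS} In a smooth Jordan domain, and for a suitable $c_0$, an interface that spends time $\tau_\delta$ on each edge converges in law, in the uniform topology, to SLE$_6$ parametrized by its $\alpha$-dimensional Minkowski content.

We write $\nu_\gamma$ for the Euclidean Minkowski content of $\gamma$, viewed as a measure. A conformal map $\phi$ multiplies it by $|\phi'|^\alpha$. Hence $\int e^{\alpha\sigma}d\nu_\gamma$ is the same in every chart in which $g=e^{2\sigma}|dz|^2$.

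\medskip\noindent{\bf Lemma 2.} {\it In any sample, in the plane, and in the half-plane ${\mathbb H}$, the hulls parametrized by passage time converge in law. The limit consists of continuous loops parametrized by $e^{\alpha\sigma}d\nu_\gamma$. Its arcs in regions at positive distance from each other are independent. The law of the arcs in a simply connected, relatively open set is preserved by conformal maps between such sets that take boundary to boundary.}

\smallskip\noindent{\it Proof.} Cut the sample along smooth arcs into small flat pieces, with straight cuts ending at the cone points. Couple the lattices so that the crossing configurations of the pieces converge almost surely to independent limits $\omega_i$. Let $V$ be a small smooth Jordan domain that avoids the cone points and may share an arc with $\partial S$. It is planar. By (F2) and (F3), its parametrized chordal interfaces converge in probability to functions of the $\omega_i$.

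A hull arc that crosses $V$ from $x$ to $y$ is bordered by a black path and a white path. It is therefore part of the chordal interface for any two-arc colouring of $\partial V$ that gives $x$ and $y$ different colours and agrees with the colour of $\partial S$. By the three-arm bound, macroscopic crossing arcs have well separated ends with high probability. Finitely many colourings then suffice, so all these arcs converge.

With high probability the hulls of diameter above $r$ avoid a small neighbourhood of the cone points. Cover the rest of $S$ by the relative interiors of finitely many domains $V$ of diameter below $r$. Each such hull is a chain of overlapping crossing arcs. If two limiting arcs share a nontrivial subarc, their lattice approximations share it too. Otherwise that subarc would consist of four-arm points, and these form a set of dimension at most $3/4$. So the chains converge, and their limits can be read off from the $\omega_i$. In the plane and in ${\mathbb H}$, apply this to the hulls that meet a bounded set, whose diameters are tight by (F1).

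This construction is local and uses only the conformally invariant objects of (F2). Applying it to the images of the pieces and of the domains $V$ proves the remaining statements. Cone points play no role, because no loop passes through them. \hfill$\square$

\medskip\noindent{\bf Lemma 3.} {\it (i) The sum $\sum\ell_\gamma^{5/4}$ is bounded in $L^{12/5}$ uniformly in $\delta$. The part due to hulls of diameter below $r$ tends to zero in this norm as $\delta\to0$ and then $r\to0$. In the plane and in ${\mathbb H}$ the same holds for the lengths inside a bounded set.

(ii) In the limit ensemble, let $\lambda$ be the infimum of the lengths of the arcs of diameter at least $r$ in a given bounded set. Then $\langle\lambda^{-k}\rangle<\infty$ for all $k>0$.}

\smallskip\noindent{\it Proof.} (i) In a flat disc of radius $3r$, let $Y$ be $\tau_\delta$ times the number of edges on hulls of diameter at least $r$. Given three edges, let $r_i$ be one third of the minimum of $r$ and the distances from the $i$th edge to the other two and to $\partial S$. If this is below $\delta$, put $r_i=\delta$. Two-arm events in disjoint discs are independent, so (F1) and H\"older's inequality give
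\[
\langle Y^3\rangle\le C\delta^6\sum_{\rm triples}r_1^{-3/4-3\epsilon}\le Cr^{3(\alpha-\epsilon)}.
\]
Away from cone points, each hull of diameter in $[r,2r]$ lies in one of $O(r^{-2})$ such discs. These hulls therefore contribute at most $Cr^{-2+5(\alpha-\epsilon)/4}=Cr^{3/16-5\epsilon/4}$ to the norm. This is summable over dyadic $r$.

At flat distance $R$ from a cone point of angle $2\pi q$ we have $e^\sigma\asymp R^{1/q-1}$. For the lengths inside the annulus of radii $R,2R$, the same estimate bounds the $L^3$ norm of $(\sum\ell^{5/4})^{4/5}$ by $CR^{\alpha/q-\epsilon}$. Minkowski's inequality lets us sum over dyadic $R$.

(ii) By Lemma 2 it is enough to treat the plane and ${\mathbb H}$. Tile by squares of side $1/n$. Call a square bad if the concentric open square of triple size contains an arc of diameter at least $1/(2n)$ and length below $\eta n^{-\alpha}$. Only finitely many loops can supply such an arc, and each is uniformly continuous. By scaling, the probability of a bad square tends to zero with $\eta$, uniformly in $n$.

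The dependence between squares has finite range. For small $\eta$, a Peierls count shows that outside an event of probability $Cn^2e^{-cn}$, every connected set of at least $rn/2$ squares in the region contains $cn$ good squares with disjoint triples. Then $\lambda\ge c\eta n^{1-\alpha}$. Since $n$ is arbitrary, (ii) follows. \hfill$\square$

\medskip
The functions $F_1,F_2$ are bounded by $Cu^{5/4}$. By Lemmas 2 and 3(i), Eqs.~(\ref{mean}) and (\ref{var}) converge as $\delta\to0$. From now on we work with the limit.

These sums can also be {\it localized}. Suppose that $|F(u)|\le Cu^{5/4}$ and that $F(u)-cu$ decreases rapidly at infinity for some $c$. For a smooth function $\varphi$ put
\[
\Xi(\varphi)=\sum_\gamma F(s\ell_\gamma)\,\bar\varphi_\gamma,
\]
where $\bar\varphi_\gamma$ is the average of $\varphi$ over the length of $\gamma$. Let $O$ be a neighbourhood of ${\rm supp}\,\varphi$. For the $n$ loops that meet ${\rm supp}\,\varphi$ and leave $O$, replace $F(s\ell)$ by $cs\ell$. The new sum depends only on the arcs in $O$. It differs from $\Xi(\varphi)$ by at most $C_kn(s\lambda)^{-k}$ for every $k$. In $L^2$ this is $O(s^{-\infty})$, that is, smaller than any power of $s$.

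So for $\varphi$ supported in one conformal chart we may replace $S$ by ${\mathbb H}$, or by the plane if the chart is interior. The metric is $e^{2\sigma}|dz|^2$, where $\sigma$ now refers to the chart. It is smooth, also in a chart around a cone point. We extend $\sigma$ and $\varphi$ to smooth functions of compact support in the plane.

Let $\mu$ and $\mu_{\mathbb H}$ be the intensity measures of the loops in the plane and in ${\mathbb H}$. Write a loop as $z+\rho\gamma$, where $\nu_\gamma$ has mass one and barycentre $0$. Invariance under translations and dilations gives
\begin{equation}
\mu=d^2z\,\rho^{-3}d\rho\;m(d\gamma),
\label{mu}
\end{equation}
with $m$ invariant under rotations. Let $\mu_+$ be the part of $\mu$ with $z\in{\mathbb H}$. The signed measure $\mu_{\mathbb H}-\mu_+$ lives on loops that meet ${\mathbb R}$. In the same way,
\begin{equation}
\mu_{\mathbb H}-\mu_+=dx\,\rho^{-2}d\rho\;m_\partial(d\gamma),
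\label{mub}
\end{equation}
where the loop is $x+\rho\gamma$ and $\nu_\gamma$ has mass one and barycentre $iy_\gamma$.

Both $m$ and $|m_\partial|$ are finite and give finite moments of all orders to the diameter $D_\gamma$. Indeed, by (F1) and Lemma 3, $\ell^p$ is integrable for all $p\le5/4$ over the loops of diameter in $[1,2]$ that meet a bounded set. By Eqs.~(\ref{mu}) and (\ref{mub}), these integrals bound $\int D^{2-\alpha p}dm$ and $\int D^{1-\alpha p}d|m_\partial|$.

We can now separate the bulk, boundary and topological contributions.

\medskip\noindent{\bf Proposition.} {\it Let $F$ be smooth on $(0,\infty)$, and let every $(u\,d/du)^kF$ be $O(u^2)$ at zero and rapidly decreasing at infinity. Put $M_F(p)=\int_0^\infty F(u)u^{-p-1}du$. Then
\begin{equation}
\Big\langle\sum_\gamma F(s\ell_\gamma)\Big\rangle=a{\cal A}\,M_F(\tfrac87)\,s^{8/7}+b{\cal L}\,M_F(\tfrac47)\,s^{4/7}+c_*\chi\,M_F(0)+O(s^{-4/7}),
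\label{exp}
\end{equation}
with constants $a>0$, $b$ and $c_*$ independent of the sample and of $F$.}

\smallskip\noindent{\it Proof.} Take a partition of unity by functions $\varphi$ supported in charts, and compute each $\langle\Xi(\varphi)\rangle$ in ${\mathbb H}$.

First integrate against $\mu_+$. Since $\int\zeta\,\nu_\gamma(d\zeta)=0$, the loop $z+\rho\gamma$ has, to second order in $\rho D_\gamma$,
\begin{align*}
\ell&\simeq\rho^\alpha e^{\alpha\sigma(z)}\big[1+\rho^2B_\gamma(z)\big],\\
\bar\varphi&\simeq\varphi(z)+\rho^2\int\Big[\tfrac12(\zeta\cdot\nabla)^2\varphi+\alpha(\zeta\cdot\nabla\varphi)(\zeta\cdot\nabla\sigma)\Big]\nu_\gamma(d\zeta),
\end{align*}
where $B_\gamma=O(D_\gamma^2)$ does not depend on $\rho$. Put $u=s\rho^\alpha e^{\alpha\sigma(z)}$. The Taylor remainder of $F(s\ell)\bar\varphi$ is at most $C(\rho D_\gamma)^3u^2(1+u)^{-10}$. It vanishes unless $z$ is within $\rho D_\gamma$ of ${\rm supp}\,\varphi$, so its integral is $O(s^{-4/7})$. The term with $B_\gamma$ is proportional to $\int uF'(u)\,d\rho/\rho=0$.

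Let $I=\iint|\zeta|^2\nu_\gamma(d\zeta)\,m(d\gamma)$ and $a=\alpha^{-1}\int dm$. By rotation invariance the remaining terms are
\begin{equation}
aM_F(\tfrac87)s^{8/7}\int_{\mathbb H}\varphi e^{2\sigma}d^2z+I\,M_F(0)\int_{\mathbb H}\Big[\frac{\Delta\varphi}{4\alpha}+\frac{\nabla\varphi\cdot\nabla\sigma}{2}\Big]d^2z.
\label{bulk}
\end{equation}

Next integrate against the measure (\ref{mub}). To first order, $\ell\simeq\rho^\alpha e^{\alpha\sigma(x)}[1+\alpha\rho y_\gamma\partial_y\sigma]$ and $\bar\varphi\simeq\varphi(x)+\rho y_\gamma\partial_y\varphi$. The remainder again contributes $O(s^{-4/7})$, and the term with $\partial_y\sigma$ again integrates to zero. With $b=\alpha^{-1}\int dm_\partial$ we are left with
\[
bM_F(\tfrac47)s^{4/7}\int_{\mathbb R}\varphi e^\sigma dx+{\rm const}\cdot M_F(0)\int_{\mathbb R}\partial_y\varphi\,dx.
\]

Now sum over the partition of unity. Up to sign, $\int\Delta\varphi\,d^2z$ and $\int\partial_y\varphi\,dx$ both equal the flux of $\nabla\varphi$ through $\partial S$. This flux does not depend on the chart, so these terms sum to zero. Let $K$ be the Gauss curvature of $g$ and $k$ the geodesic curvature of $\partial S$. In the chart, $K\,dA=-\Delta\sigma\,d^2z$ and $k\,dl=-\partial_y\sigma\,dx$. Therefore
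\[
\int_{\mathbb H}\nabla\varphi\cdot\nabla\sigma\,d^2z=\int_S\varphi K\,dA+\int_{\partial S}\varphi k\,dl.
\]
By the Gauss--Bonnet theorem these terms sum to $2\pi\chi$. This proves Eq.~(\ref{exp}) with $c_*=\pi I$. \hfill$\square$

\medskip
Since $c_*$ does not depend on the sample, one example determines it. We take the flat unit disc and keep only the loops that do not touch its boundary. The proof above still applies, with $\mu_{\mathbb H}$ replaced by the restriction of $\mu$ to loops in ${\mathbb H}$. This may change $b$, but not $c_*$. On the other hand, by Eq.~(\ref{mu}) the sum equals
\[
\int m(d\gamma)\int\frac{d\rho}{\rho^3}\,F(s\rho^\alpha)\;{\rm Area}\{z:\ z+\rho\gamma\ \hbox{lies in the disc}\}.
\]
Let $\Theta(\beta)$ be the support function of $\gamma$. For small $\rho$, the set in braces is convex and contains $0$. Its radius in the direction $e=e^{i\beta}$ is
\[
\min_{\zeta\in\gamma}\Big[\sqrt{1-\rho^2(\zeta\cdot e^\perp)^2}-\rho\,\zeta\cdot e\Big]=1-\rho\Theta-\tfrac12\rho^2\Theta'^2+o(\rho^2)
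\]
for almost every $\beta$. Its area is thus $\pi-\rho\int\Theta\,d\beta+\rho^2A_\gamma+o(\rho^2)$, where $A_\gamma=\frac12\int(\Theta^2-\Theta'^2)d\beta$ is the area of the convex envelope of $\gamma$. For all $\rho$ the area differs from its first two terms by at most $C\rho^2D_\gamma^2$. Dominated convergence and Eq.~(\ref{mu}) now give
\begin{equation}
\alpha c_*=\int A_\gamma\,dm=\mu\{\hbox{the convex envelope contains }0,\ \ 0\le\ln D\le1\}.
\label{conv}
\end{equation}

The right side depends only on the outer boundary of the loop. We compare it with the Brownian loop measure $\mu_B$, which gives weight $d^2z\,dt/(2\pi t^2)$ to the standard Brownian bridge of duration $t$ rooted at $z$. Werner proved that the outer boundaries under $\mu$ and $\mu_B$ have proportional distributions \cite{W}. We need the constant.

\medskip\noindent{\bf Lemma 4.} {\it Outer boundaries have the same distribution under $\mu$ as under $\vartheta\mu_B$, with $\vartheta=5\sqrt3/(4\pi)$.}

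\medskip
With $t=\rho^2$, the weight in $\mu_B$ is $d^2z\,d\rho/(\pi\rho^3)$. The maximum of a one-dimensional unit bridge has mean square $1/2$ and is attained at a uniform time. Hence $\langle\Theta^2\rangle=1/2$ and $\langle\Theta'^2\rangle=1/6$ for the planar bridge, and its convex envelope has mean area $\pi/3$ \cite{Gold}. So Eq.~(\ref{conv}) equals $\vartheta/3$, and
\begin{equation}
c_*=\frac{\vartheta}{3\alpha}=\frac{5\sqrt3}{21\pi}.
\label{cstar}
\end{equation}
There are two checks. For Brownian loops themselves, $\vartheta=1$ and $\alpha=2$ give the metallic value $1/6$. Also, Eq.~(\ref{cstar}) equals $c'/(6\alpha)$, where $c'=5\sqrt3/(2\pi)$ is the derivative of the central charge with respect to the loop weight. This is what the field-theoretic arguments of Refs.~\cite{CP,CKZ} suggest.

\smallskip\noindent{\it Proof of Lemma 4.} Consider ${\mathbb H}$ with black boundary. Call a loop white if it is the outer hull of a white cluster. The white loops that avoid ${\mathbb R}$ have intensity $\mu/2$. Those that touch ${\mathbb R}$ have extreme contact points $x<y$. By translation and dilation invariance, these pairs have intensity $c\,dx\,dy/(y-x)^2$.

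The mean number of pairs with $x<0$ and $1<y<R$ is $c\ln R$. It differs by at most one from the mean number of white clusters joining $(-\infty,0)$ to $(1,R)$, since at most one of these clusters also touches $(R,\infty)$. Hongler and Smirnov \cite{HoS} proved that the latter mean is $(\sqrt3/4\pi)\ln R+O(1)$. Thus $c=\sqrt3/(4\pi)$.

Let $J=[x_0,y_0]$, and let $B$ be a closed half-disc based on ${\mathbb R}$ and disjoint from $J$. Let $\Phi$ map ${\mathbb H}\setminus B$ conformally onto ${\mathbb H}$, with $\Phi(z)-z\to0$ at infinity. Consider the white loops that touch ${\mathbb R}$ and do so only in $J$. Those that avoid $B$ are the corresponding loops of ${\mathbb H}\setminus B$. The mean number that meet $B$ is therefore
\begin{equation}
n_0=c\iint\limits_{x_0<x<y<y_0}\Big[\frac1{(y-x)^2}-\frac{\Phi'(x)\Phi'(y)}{(\Phi(y)-\Phi(x))^2}\Big]dx\,dy=\frac c2\ln\frac{(\Phi(y_0)-\Phi(x_0))^2}{\Phi'(x_0)\Phi'(y_0)(y_0-x_0)^2}.
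\label{n0}
\end{equation}

Now recolour ${\mathbb R}\setminus J$ white. This removes the white loops that touch ${\mathbb R}\setminus J$, keeps the other white loops, and creates an interface from $x_0$ to $y_0$. Follow it until the time $t_*$ when it leaves a small disc about $x_0$. By locality it is an SLE$_6$ aimed at infinity. Let $K_t$ be its filled trace, $\psi_t$ its Loewner map with $\dot\psi_t=2/(\psi_t-W_t)$, and $W_t$ the driving Brownian motion of variance $6t$. Put $V_t=\psi_t(y_0)$. Let $\Phi_t$ be the map associated with $\psi_t(B)$, and let $n_t$ be Eq.~(\ref{n0}) for $(\Phi_t,W_t,V_t)$.

Count the white loops that meet $B$ and have diameter above a fixed $\epsilon$, smaller than the distance from $B$ to $J\cup K_{t_*}$. We compute the mean directly, and then conditionally on $K_{t_*}$ using the Markov property in (F2). The loops that avoid the boundary are counted by $\mu/2$, restricted to ${\mathbb H}$ and to ${\mathbb H}\setminus K_{t_*}$ respectively. Equating the two results gives
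\begin{equation}
\langle n_{t_*}\rangle-n_0=\frac\vartheta2\Big\langle\mu_B\{\gamma\subset{\mathbb H}\ \hbox{meets}\ B\ \hbox{and}\ K_{t_*}\}\Big\rangle=-\frac\vartheta6\Big\langle\int_0^{t_*}{\cal S}_t\,dt\Big\rangle.
\label{bal}
\end{equation}
Here ${\cal S}_t<0$ is the Schwarzian derivative of $\Phi_t$ at $W_t$. The last equality is the bubble decomposition of $\mu_B$ \cite{LSW}.

The left side can also be found from It\^o's formula. At the point $W_t$ one has \cite{LSW}
\[
\dot\Phi_t=-3\Phi_t'',\qquad\dot\Phi_t'=\frac{\Phi_t''^2}{2\Phi_t'}-\frac43\Phi_t'''.
\]
The process $\ln[(V_t-W_t)^2/\psi_t'(y_0)]$ has drift $(4-6+2)/(V_t-W_t)^2=0$. The image of the curve under $\Phi$ is a time-changed SLE$_6$, so $\ln[(\Phi_t(V_t)-\Phi_t(W_t))^2/(\Phi_t'(V_t)\psi_t'(y_0))]$ has no drift either. The drift of $n_t$ is thus $-c/2$ times that of $\ln\Phi_t'(W_t)$, which is
\[
\frac{\Phi_t''^2}{2\Phi_t'^2}-\frac{4\Phi_t'''}{3\Phi_t'}+3\Big(\frac{\Phi_t'''}{\Phi_t'}-\frac{\Phi_t''^2}{\Phi_t'^2}\Big)=\frac53{\cal S}_t.
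\]
All coefficients are bounded up to the bounded time $t_*$. Comparison with Eq.~(\ref{bal}) gives $\vartheta=5c$. \hfill$\square$

\medskip\noindent{\it Proof of Theorem 1.} The function $F_1$ grows linearly, so the Proposition does not apply to it. It does apply to $\tilde F=uF_1'-F_1=-2u^2h'(2u)$, and so gives the expansion of $(s\partial_s-1)\langle N_f\rangle$. Since $M_{\tilde F}(0)=f(0)/2$, integration yields
\begin{equation}
\langle N_f(s)\rangle=7a{\cal A}M_{\tilde F}(\tfrac87)s^{8/7}+C_0s-\tfrac73b{\cal L}M_{\tilde F}(\tfrac47)s^{4/7}-\tfrac12c_*\chi f(0)+O(s^{-4/7}).
\label{int}
\end{equation}
Put $G(u)=h(0)-h(2u)=\pi^{-1}\int f(x)(1-\cos2ux)\,dx$. Then $7M_{\tilde F}(\frac87)=\int G(u)u^{-8/7}du$ is a fixed positive multiple of $\int f(x)|x|^{1/7}dx$. Similarly, $M_{\tilde F}(\frac47)=\frac37\int h(2u)u^{-4/7}du$ is a fixed multiple of $\int f(x)|x|^{-3/7}dx$. It remains to show that the constant of integration $C_0$, which could depend on the shape of the sample, is zero.

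Localize with $F=F_1$, and this time set $\varphi=0$ below the real axis. Up to $O(s^{-\infty})$,
\[
s^{-1}\langle\Xi(\varphi)\rangle=\int\mu_{\mathbb H}(d\gamma)\,G(s\ell_\gamma)\int\varphi e^{\alpha\sigma}d\nu_\gamma.
\]
By Lemma 2, the arcs in the open half-plane have the same law in the ensembles of ${\mathbb H}$ and of the plane. Hence the loops that meet ${\mathbb R}$ carry the same mean value of $\int\varphi e^{\alpha\sigma}d\nu_\gamma$ in both. When we replace $\mu_{\mathbb H}$ by $\mu$, the error therefore involves only $G-G(\infty)$ on loops that meet ${\mathbb R}$. Decomposing these loops as in Eq.~(\ref{mub}) bounds it by
\[
C\int_0^\infty\rho^{\alpha-2}(1+\rho)(1+s\rho^\alpha)^{-10}d\rho=O(s^{-3/7}).
\]

Next replace $\ell_\gamma$ by $e^{\alpha\sigma(z)}\rho^\alpha$, where $z$ is the variable of the inner integral. This changes $G$ by at most $C\rho D_\gamma(1+s\rho^\alpha)^{-10}$, so by Eq.~(\ref{mu}) the error is again $O(s^{-3/7})$. By translation invariance, what remains is exactly a constant times $s^{1/7}\int\varphi\,dA$. Thus $\langle N_f\rangle={\rm const}\cdot s^{8/7}+O(s^{4/7})$, and $C_0=0$. Equations (\ref{cstar}) and (\ref{int}) now give Eq.~(\ref{T1}). \hfill$\square$

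\medskip\noindent{\it Proof of Theorem 2.} The Proposition covers the second term of Eq.~(\ref{var}), and its area coefficient is positive. We show that the first term, ${\rm Var}\,\Xi(1)$ with $F=F_1$, has the form $v_1{\cal A}s^{8/7}+w_1\chi+O(s^{-4/7})$. Necessarily $v_1\ge0$, so Eq.~(\ref{T2}) then follows from Theorem 1.

Let $\varphi$ belong to the partition of unity. Let $\tilde\varphi$ be supported in the same chart and equal to one near ${\rm supp}\,\varphi$. By localization and independence, ${\rm Cov}(\Xi(\varphi),\Xi(1))$ equals the planar covariance ${\cal C}={\rm Cov}(\Xi(\varphi),\Xi(\tilde\varphi))$ up to $O(s^{-\infty})$. Put $r=s^{-1/\alpha}$. Let $\xi$ be a smooth radial function supported in the unit disc, with integral one. Translation and dilation invariance give
\begin{align*}
{\cal C}&=r^{-2}\int d^2z\int d^2x\;{\rm Cov}\big(X_0[\varphi],X_x[\tilde\varphi]\big),\\
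X_x[\varphi]&=\sum_\gamma G\Big(\int e^{\alpha\sigma(z+r\zeta)}\nu_\gamma(d\zeta)\Big)\int\xi(\zeta-x)\,(\varphi e^{\alpha\sigma})(z+r\zeta)\,\nu_\gamma(d\zeta),
\end{align*}
where the sum runs over the planar ensemble and $G(u)=1-e^{-2u}$.

Differentiate $X_x$ up to three times in $r$. A derivative of the last integral costs a factor $C(1+|x|)$. A derivative of $G$ costs $C(1+|x|+D_\gamma)$, and leaves a function of the length that is $O(\ell)$ at zero and rapidly decreasing at infinity. By scaling and Lemma 3(ii), the loops of diameter of order $R\ge1$ that meet the unit disc at $x$ have length at least $R^\alpha\lambda$. The negative moments of this $\lambda$ are bounded uniformly in $R$ and $x$.

Together with (F1) and Lemma 3(i), this shows that $X_x$ and its derivatives are $O((1+|x|)^3)$ in $L^2$. It also shows that localizing $X_0$, $X_x$ and their derivatives to the discs of radius $|x|/3$ about $0$ and $x$ changes them by $O(|x|^{-\infty})$ in $L^2$. The localized variables are independent. The integral over $x$ therefore has three bounded derivatives in $r\in[0,1]$, uniformly in $z$.

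Its Taylor coefficient of order $j$ is a polynomial in the derivatives of $\varphi$ and $\sigma$ at $z$. It is linear in $\varphi$, contains $j$ derivatives in all, and is invariant under rotations and reflections. By the same estimates its coefficients are smooth functions of $\sigma(z)$. The first-order term vanishes by symmetry. After integration by parts,
\[
{\cal C}=\int\varphi\,\big[r^{-2}P_0(\sigma)+P_1(\sigma)\Delta\sigma+P_2(\sigma)|\nabla\sigma|^2\big]d^2z+O(r).
\]

The substitution $(\sigma,r)\to(\sigma+c,re^c)$ leaves ${\cal C}$ unchanged. Hence $P_0=v_1e^{2\sigma}$, and $P_1,P_2$ are constants. Now take $\sigma={\rm Re}\,z$ on a small disc. In the chart $e^z$ the same metric has $\sigma=0$, so the constant term must vanish, and $P_2=0$. Thus
\[
{\cal C}=v_1s^{8/7}\int\varphi\,dA-P_1\int\varphi K\,dA+O(s^{-4/7}).
\]
Summing over $\varphi$ and using the Gauss--Bonnet theorem completes the proof. \hfill$\square$

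\medskip
To conclude, the topological effect that Kravtsov and Yudson found in the diffusive metal is also present at the critical point of this spin quantum Hall network. In the mean number of levels near zero energy it is the constant $-5\sqrt3\,\chi f(0)/(42\pi)$, whatever the metric of the sample and the colours of its boundary components. On closed samples the Lorentzian number variance is asymptotically linear in the mean, and its constant correction can depend only on $\chi$.

We have not evaluated $b_*$ or $w$, nor shown that they are nonzero. Lemma 1 does not reach the two-level function at two independent energies, and the regular square-lattice network is not covered by our proof.

\end{document}
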